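# A Short Convergence Proof for the Limited Memory Interior Point Bundle Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The limited memory interior point bundle method of Karmitsa, Mäkelä, and Ali minimizes a locally Lipschitz function under locally Lipschitz inequality constraints. We give a short, self-contained proof of its convergence theorem. Under their assumptions of a compact feasible level set, finite line searches, and safeguarded matrices, every primal-dual accumulation point is stationary for the Lagrangian. It gives a Karush–Kuhn–Tucker point if the complementarity residual tends to zero. When the dual variables are bounded, as the original proof also requires, this covers every accumulation point of the primal iterates. The proof rests on one linear inequality that is preserved by subgradient aggregation.

**Keywords:** Nonsmooth optimization, inequality constraints, bundle methods, subgradient aggregation, global convergence.

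## 1 Introduction

In this paper, we simplify the convergence analysis of a bundle method for the problem

$$
\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & g_i(x)\le 0,\quad i=1,\dots,p,\end{cases}\tag{1}
$$

where $f,g_1,\dots,g_p:\mathbb R^n\to\mathbb R$ are locally Lipschitz continuous and may be both nonsmooth and nonconvex.

Bundle methods alternate between serious steps, which lower the objective, and null steps, which only collect subgradients. Aggregation [7] limits the storage by replacing old subgradients with a convex combination. Vlček and Lukšan [12] combined a three-term aggregation with variable metric updates for nonconvex problems, and Haarala, Miettinen, and Mäkelä [4] proved convergence of a limited memory version. Karmitsa, Mäkelä, and Ali [6] extended that version to problem (1) using the feasible directions of Herskovits [5]. Their main result, [6, Theorem 4.8], is our subject.

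The proof in [6] follows [12] and refers to four lemmas there. It writes the aggregate as a convex combination of past subgradients, controls the weighted distances of the points they came from, and passes to the limit in this representation. It then treats finitely and infinitely many serious steps separately, the latter through several nested index sets. Limits of convex combinations also appear in the analysis of the related feasible bundle method of Fendl and Schichl [3].

We avoid the representation and its limit. Near a nonstationary point, all pairs consisting of a subgradient and its locality measure lie in one half-space that misses the origin. Aggregation cannot leave a half-space, so the predicted decrease is bounded away from zero there. Each serious step then lowers the objective by a fixed amount, and in an unending run of null steps the predicted decrease itself eventually falls by a fixed amount per step. Neither can continue forever.

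Several ingredients are classical. Arguing from uniform progress near a nonstationary point is the pattern of Polak's algorithm models [10], and sets of subgradients augmented by a nonnegative coordinate appear in [11]. The compactness argument that produces our half-space is of the kind used for the Finsler–Debreu lemma [2]. The null step estimate goes back to Wolfe [13] (see also [7, 12]), and the serious step estimate is a quantitative form of the last part of the proof in [6]. Our contribution is the reduction of the theorem to these two estimates by means of the half-space.

Section 2 lists the facts from nonsmooth analysis that we use, and Section 3 describes the method. The whole proof is in Section 4, and Section 5 concludes. The Appendix, which the proof does not use, shows that boundedness of the dual variables cannot be omitted from the statement about primal accumulation points.

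## 2 Background and Optimality Conditions

We write $\partial h$ for the Clarke subdifferential and use only its basic properties [1, Sections 2.1–2.3].

**THEOREM 2.1.** *Let $h,h':\mathbb R^n\to\mathbb R$ be locally Lipschitz continuous.*

1. *The set $\partial h(x)$ is nonempty, convex, and compact. Its elements have norm at most $K$ if $h$ is $K$-Lipschitz near $x$.*
2. *The graph of $\partial h$ is closed.*
3. *We have $\partial(h+sh')(x)\subset\partial h(x)+s\,\partial h'(x)$ for all $s\in\mathbb R$.*
4. *If $h$ is convex, then $\xi\in\partial h(x)$ exactly when $h(u)\ge h(x)+\xi^T(u-x)$ for all $u$.*

Let $S$ be the feasible set of (1). For $z=(x,\mu)\in\mathbb R^n\times\mathbb R^p_+$, put $L(z)=f(x)+\sum_i\mu_ig_i(x)$, and let $\partial L(z)$ be the subdifferential with respect to $x$. By parts 1 and 3, $\partial L$ is bounded on bounded sets. Its graph is closed jointly in both variables:

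$$
\xi^j\in\partial L(y^j,\mu^j),\quad (y^j,\mu^j,\xi^j)\to(y,\mu,\xi)\quad\Longrightarrow\quad\xi\in\partial L(y,\mu).\tag{2}
$$

Indeed, parts 1 and 3 show that $\xi^j$ is within $O(\|\mu^j-\mu\|)$ of $\partial L(y^j,\mu)$, and part 2 applies.

**DEFINITION 2.2.** A point $x\in S$ is a *KKT point* of (1) if there is $\mu\ge0$ such that $0\in\partial f(x)+\sum_i\mu_i\partial g_i(x)$ and $\mu_ig_i(x)=0$ for all $i$.

## 3 Method

In this section, we record the features of Algorithms 3.1 and 3.2 of [6] on which convergence depends.

**Locality measure.** Relative to $z=(x,\mu)$, a subgradient $\xi\in\partial L(y,\mu)$ has the locality measure [8, 9]

$$
\beta(z;y,\xi)=\max\bigl\{\,|L(x,\mu)-L(y,\mu)+\xi^T(y-x)|,\ \gamma\|y-x\|^2\,\bigr\}.\tag{3}
$$

Here $\gamma>0$, except that $\gamma=0$ is allowed when $f$ and all $g_i$ are convex. The function $\beta$ is continuous and nonnegative, and

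$$
\xi\in\partial L(y,\mu),\quad\beta(z;y,\xi)=0\quad\Longrightarrow\quad\xi\in\partial L(z).\tag{4}
$$

For $\gamma>0$, this holds because $y=x$. In the convex case, it holds because, for every $u$,

$$
L(u,\mu)\ge L(y,\mu)+\xi^T(u-y)=L(x,\mu)+\xi^T(u-x).
$$

**Algorithm.** In [6], the search direction and the new dual variables come from two linear systems, and the matrices $D_k$ from limited memory BFGS and SR1 updates. Our proof does not need these formulas, so the scheme below leaves them open. It contains the method of [6] as a special case. Our $d_k$, $t_k$, $w_k$, and $\kappa_k$ are denoted there by $\theta_kd_k$, $t_R^k$, $w_k^1$, and $w_k^2$.

**ALGORITHM 3.1.** (Serious and null steps, with $z_k=(x_k,\mu_k)$.)

*Data:* $\varepsilon_L,\varepsilon_A,C>0$, $\ \varepsilon_R\in(0,1/2)$, $\ 0<t_{\min}<1<t_{\max}$, and $\gamma$ as above.

*Step 0: (Initialization.)* Take $x_1\in S$ and $\mu_1\ge0$, and put $k=1$.

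*Step 1: (Restart of the aggregate.)* Put $m=k$, take $\xi_m\in\partial L(z_k)$, and put $(\tilde\xi_k,\tilde\beta_k)=(\xi_m,0)$.

*Step 2: (Optimality measures.)* With a symmetric positive definite matrix $D_k$, put

$$
w_k=\tilde\xi_k^TD_k\tilde\xi_k+2\tilde\beta_k,\qquad \kappa_k=-\sum_i\mu_{i,k}\,g_i(x_k).
$$

*Step 3: (Line search.)* Find $y_{k+1}=x_k+t_kd_k\in S$, where $\|d_k\|\le C$ and $0<t_k\le t_{\max}$, together with $\hat\xi_{k+1}\in\partial L(y_{k+1},\mu_k)$ and $\beta_{k+1}=\beta(z_k;y_{k+1},\hat\xi_{k+1})$. The search declares either a *serious step*, in which case

$$
f(y_{k+1})\le f(x_k)-\varepsilon_Lt_kw_k\quad\text{and}\quad\bigl(t_k\ge t_{\min}\ \text{ or }\ \beta_{k+1}>\varepsilon_Aw_k\bigr),\tag{5}
$$

or a *null step*, in which case

$$
\tilde\xi_k^TD_k\hat\xi_{k+1}+\beta_{k+1}\le\varepsilon_Rw_k.\tag{6}
$$

*Step 4: (Serious step.)* If the step is serious, put $x_{k+1}=y_{k+1}$, take $\mu_{k+1}\ge0$, increase $k$ by one, and go to Step 1.

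*Step 5: (Null step and aggregation.)* Otherwise, put $z_{k+1}=z_k$. Let $(\tilde\xi_{k+1},\tilde\beta_{k+1})$ minimize $\xi^TD_k\xi+2\beta$ over

$$
(\xi,\beta)\in\operatorname{conv}\bigl\{(\xi_m,0),\ (\hat\xi_{k+1},\beta_{k+1}),\ (\tilde\xi_k,\tilde\beta_k)\bigr\}.
$$

Increase $k$ by one and go to Step 2.

We omit the stopping tests, since [6, Theorem 4.8] concerns runs that do not terminate.

## 4 Convergence Analysis

We consider an infinite run under the following assumptions.

* **(A1)** The set $X=\{x\in S\mid f(x)\le f(x_1)\}$ is compact.
* **(A2)** Every line search terminates.
* **(A3)** There are $\omega_1,\omega_2>0$ such that all eigenvalues of all $D_k$ lie in $[\omega_1,\omega_2]$. If all steps from some index on are null steps, then, for all large $k$,

$$
\tilde\xi_{k+1}^TD_{k+1}\tilde\xi_{k+1}\le\tilde\xi_{k+1}^TD_k\tilde\xi_{k+1}.\tag{7}
$$

All three are contained in the standing assumptions of [6, Section 4]. In particular, the paragraph "Assumptions to matrices" of [6] requires $u^TD_{k+1}u\le u^TD_ku$ for every $u$ after a null step, which is stronger than (7). Condition (7) is a safeguard on the update. It can be enforced by keeping $D_k$ whenever the new matrix would violate it.

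We first bound $w_k$ from below near a nonstationary point. We then show that the iterates cannot accumulate at such a point.

**REMARK 4.1.** By (5), the values $f(x_k)$ do not increase, so $x_k\in X$. Hence these values are bounded below, and all the points $x_k$ and $y_{k+1}$ lie in one closed ball $Y$. For $z=(x,\mu)$, define

$$
W(z)=\bigl\{\,(\xi,\beta(z;y,\xi))\ \big|\ y\in Y,\ \xi\in\partial L(y,\mu)\,\bigr\}.
$$

Null steps do not change $z_k$, so the pairs $(\xi_m,0)$ and $(\hat\xi_{k+1},\beta_{k+1})$ belong to $W(z_k)$. By induction, Steps 1 and 5 give

$$
(\tilde\xi_k,\tilde\beta_k)\in\operatorname{conv}W(z_k)\quad\text{for all }k.\tag{8}
$$

**LEMMA 4.1.** *Assume (A1)–(A3), and let $\bar z=(\bar x,\bar\mu)$ satisfy $\bar\mu\ge0$ and $0\notin\partial L(\bar z)$. Then there is $\delta>0$ such that $w_k\ge\delta$ whenever $\|z_k-\bar z\|\le\delta$.*

**PROOF.** Since $\partial L(\bar z)$ is convex and compact, separation gives a vector $v$ with $v^T\xi>1$ for all $\xi\in\partial L(\bar z)$. We claim that, for some positive integer $M$,

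$$
v^T\xi+M\beta\ge1\quad\text{whenever }(\xi,\beta)\in W(z)\text{ and }\|z-\bar z\|\le1/M.\tag{9}
$$

Otherwise, there are $z^j=(x^j,\mu^j)\to\bar z$, $\ y^j\in Y$, and $\xi^j\in\partial L(y^j,\mu^j)$ with

$$
v^T\xi^j+j\,\beta(z^j;y^j,\xi^j)<1,\qquad j=1,2,\dots
$$

The bounded sequence $(y^j,\xi^j)$ has an accumulation point $(y,\xi)$. Since $\beta\ge0$, the last inequality forces $v^T\xi\le1$ and $\beta(\bar z;y,\xi)=0$. By (2) and (4), we have $\xi\in\partial L(\bar z)$, contrary to the choice of $v$. This proves (9).

Inequality (9) is linear in $(\xi,\beta)$, so it also holds on $\operatorname{conv}W(z)$. Thus, for $\|z_k-\bar z\|\le1/M$, inclusion (8) gives

$$
1\le v^T\tilde\xi_k+M\tilde\beta_k\le\|v\|\sqrt{w_k/\omega_1}+Mw_k/2.
$$

Any $\delta\in(0,1/M]$ with $\|v\|\sqrt{\delta/\omega_1}+M\delta/2\le1$ therefore has the required property. $\square$

**THEOREM 4.2.** *Consider an infinite run of Algorithm 3.1 satisfying (A1)–(A3). Every accumulation point $(\bar x,\bar\mu)$ of $(x_k,\mu_k)$ satisfies*

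$$
0\in\partial L(\bar x,\bar\mu),
$$

*and $\bar x$ is a KKT point of (1) if $\kappa_k\to0$. In particular, if $(\mu_k)$ is bounded, these conclusions hold for every accumulation point $\bar x$ of $(x_k)$, with $\bar\mu$ an accumulation point of $(\mu_k)$.*

**PROOF.** Put $\bar z=(\bar x,\bar\mu)$ and suppose that $0\notin\partial L(\bar z)$. Take $\delta$ from Lemma 4.1, and let $U$ be the closed ball of radius $\delta$ about $\bar z$. Let $K>0$ be a common Lipschitz constant of the functions $L(\cdot,\mu)$, $\|\mu-\bar\mu\|\le\delta$, on a neighborhood of $Y$. Whenever $z_k\in U$, we have $w_k\ge\delta$, $\ \|\hat\xi_{k+1}\|\le K$, and, by (8), $\|\tilde\xi_k\|\le K$.

*Serious steps.* Consider a serious step from $z_k\in U$. If $t_k<t_{\min}$, then $t_k<1$, and (5) and (3) give

$$
\varepsilon_A\delta<\beta_{k+1}\le(2KC+\gamma C^2)\,t_k .
$$

In every case, then, $t_k\ge\tau:=\min\{t_{\min},\ \varepsilon_A\delta/(2KC+\gamma C^2)\}$, and the step lowers $f$ by at least $\varepsilon_L\tau\delta$. Since $f(x_k)$ is nonincreasing and bounded below, only finitely many serious steps start in $U$.

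But $z_k\in U$ for infinitely many $k$, and a null step leaves $z_k$ unchanged. Hence, from some index on, $z_k\in U$ and every step is a null step.

*Null steps.* Let $k$ be large and $\lambda\in[0,1]$. The pair $(1-\lambda)(\tilde\xi_k,\tilde\beta_k)+\lambda(\hat\xi_{k+1},\beta_{k+1})$ is a candidate in Step 5. Write $e=\hat\xi_{k+1}-\tilde\xi_k$. Using (7) and Step 5 in the first line, and (6) in the last, we obtain

$$
\begin{aligned}
w_{k+1}&\le(\tilde\xi_k+\lambda e)^TD_k(\tilde\xi_k+\lambda e)+2(1-\lambda)\tilde\beta_k+2\lambda\beta_{k+1}\\
&=w_k+2\lambda\bigl(\tilde\xi_k^TD_k\hat\xi_{k+1}+\beta_{k+1}\bigr)-\lambda\bigl(w_k+\tilde\xi_k^TD_k\tilde\xi_k\bigr)+\lambda^2e^TD_ke\\
&\le w_k-\lambda\bigl[(1-2\varepsilon_R)\delta-4\omega_2K^2\lambda\bigr].
\end{aligned}
$$

Fix $\lambda>0$ so small that the bracket is positive. Then $w_k\to-\infty$, which contradicts $w_k\ge0$. Thus $0\in\partial L(\bar x,\bar\mu)$.

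*KKT conditions.* We have $\bar x\in S$ and $\bar\mu\ge0$, and Theorem 2.1 gives $0\in\partial f(\bar x)+\sum_i\bar\mu_i\partial g_i(\bar x)$. If $\kappa_k\to0$, the nonpositive numbers $\bar\mu_ig_i(\bar x)$ sum to zero, so each of them vanishes.

Finally, if $(\mu_k)$ is bounded, every subsequence along which $x_k\to\bar x$ has a further subsequence along which $\mu_k$ converges. $\square$

**REMARK 4.2.** The last sentence of Theorem 4.2 is [6, Theorem 4.8]. The proof in [6] uses boundedness of $(\mu_k)$ to choose the same common subsequence, and takes it from [5] without proof. We state it explicitly because it does not follow from (A1)–(A3), even with the dual update and the constraint qualification of [6] (see Appendix). Here it serves only to ensure that $\bar\mu$ exists.

## 5 Conclusions

We have derived the convergence theorem of [6] from one separation lemma and two one-step estimates. The same argument covers the nonconvex case and the convex case with $\gamma=0$. It uses no constraint qualification and no property of the linear systems that define the search direction. Consequently, Theorem 4.2 remains valid for any other choice of bounded directions and nonnegative dual updates for which (A1)–(A3) hold.

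## Appendix

**Unbounded dual variables.** We construct a run of the model algorithm of [6] with an accumulation point $\bar x$ such that $0\notin\partial L(\bar x,\mu)$ for every $\mu$. The run satisfies (A1)–(A3). The problem satisfies the Cottle constraint qualification assumed in [6], namely $0\notin\operatorname{conv}\bigcup_{g_i(x)=0}\partial g_i(x)$ for all $x\in S$.

We use the freedom that the model algorithm leaves in choosing subgradients and initial step sizes. Assumption (A2) is checked directly, rather than through the semismoothness condition by which [6] ensures it.

**The rules of [6].** In the notation of [6], take $\varrho=\epsilon=\mu_{\min}=1$, $g_{\max}=-1/8$, $\varepsilon_L=1/4$, $t_{\min}=1/2$, and $C=2$. Suppose that $D_k=I$ and all steps are serious. Let $\xi_f\in\partial f(x_k)$, let $A$ have columns $\xi_{g_i}\in\partial g_i(x_k)$, and put $\Lambda=\operatorname{diag}(\mu_k)$ and $G=\operatorname{diag}(g_i(x_k))$. The method solves

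$$
\begin{aligned}
d^\alpha+A\mu^\alpha&=-\xi_f,&\qquad \Lambda A^Td^\alpha+G\mu^\alpha&=0,\\
d^\beta+A\mu^\beta&=0,& \Lambda A^Td^\beta+G\mu^\beta&=-\mu_k.
\end{aligned}
$$

When $\xi_f^Td^\beta\le0$, the direction is $d^\alpha+\|d^\alpha\|^2d^\beta$, and it is not rescaled if its norm is at most $C$. The new dual variables are $\mu_{i,k+1}=\max\{\mu_i^\alpha,\|d^\alpha\|^2\}$. A value below $1$ is raised to $1$ if $g_i(x_{k+1})>-1/8$.

**The problem.** Let $n=p=2$ and write $x=(x',x'')$. For $j\ge1$, put $\eta_j=4^{-j-1}$ and $\sigma_j=2\eta_j^2-\eta_j^2/(1+\eta_j^2)$, so that $\eta_j^2<\sigma_j<2\eta_j^2$. Define

$$
a_j=(0,-2\eta_j^2),\qquad b_j=(1,-1-\sigma_j),\qquad c_j=(\tfrac12,-\tfrac12-\sigma_j).
$$

The closed balls of radius $\eta_j^2/4$ about these points are pairwise disjoint.

Let $f_0$ be a Lipschitz function equal to $0$ for $x'-x''\le3/2$ and to $x'-x''-2$ for $x'-x''\ge7/4$. Write $r_+=\max\{r,0\}$, and let

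$$
g_0(x)=\max\{x'',-\tfrac14,\|x\|-3\},\qquad \psi_j(r)=\bigl(\min\{r,\ \eta_j^2/4-r\}\bigr)_+ .
$$

The objective and the constraints are the Lipschitz functions

$$
\begin{aligned}
f(x)&=f_0(x)+\sum_j\Bigl[(4\eta_j^2-16\|x-a_j\|)_++(\tfrac12\eta_j^2-16\|x-c_j\|)_+\Bigr],\\
g_1(x)=g_2(x)&=g_0(x)+\sum_j4\eta_j\bigl[\psi_j(\|x-a_j\|)+\psi_j(\|x-b_j\|)\bigr].
\end{aligned}
$$

The constraints are negative on all the balls above, so $S$ is the compact half-disc $\{g_0\le0\}$. Since the slopes $4\eta_j$ tend to zero, we have $\partial g_i=\partial g_0$ on the boundary of $S$ and at $\bar x=(1,-1)$. The function $g_0$ is convex and takes negative values, so the Cottle condition holds. Moreover,

$$
\partial L(\bar x,\mu)=\{(1,-1)\}\quad\text{for every }\mu .
$$

**The run.** Start at $a_1$ with $\mu_1=(1,1)$. Substitution in the linear systems verifies the following table, where $\eta=\eta_j$. It describes the steps $a_j\to b_j\to c_j\to a_{j+1}$.

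| $x_k$ | $\mu_k$ | $\xi_f$ | $\xi_{g_1},\ \xi_{g_2}$ | $d^\alpha$ | $\mu^\alpha$ | $d^\beta$ | $t_k$ |
|---|---|---|---|---|---|---|---|
| $a_j$ | $(1,1)$ | $(-2,0)$ | $(\eta,1),\ (-\eta,1)$ | $(1,0)$ | $(\frac1{2\eta},-\frac1{2\eta})$ | $(0,-\frac1{1+\eta^2})$ | $1$ |
| $b_j$ | $(\frac1{2\eta},1)$ | $(1,-1)$ | $0,\ 0$ | $(-1,1)$ | $0$ | $0$ | $\frac12$ |
| $c_j$ | $(2,2)$ | $c_j-a_{j+1}$ | $0,\ 0$ | $a_{j+1}-c_j$ | $0$ | $0$ | $1$ |

It remains to choose the subgradients of $L$. For the dual variables in force on arrival and on departure, $\partial L(a_j,\mu)$ and $\partial L(c_j,\mu)$ contain the ball of radius $2$ about the origin. The set $\partial L(b_j,\mu)$ is a ball about $(1,-1)$, of radius $8\eta$ on arrival and $2+4\eta$ on departure. In each row we may therefore choose

$$
\tilde\xi_k=(\eta,0),\qquad \hat\xi_{k+1}=\tilde\xi_k+(x_{k+1}-x_k).
$$

Each subgradient difference then equals the corresponding step. Hence the limited memory BFGS update with scaling parameter $1$ keeps $D_k=I$.

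We have $w_k=\eta^2>0$ and $d^\alpha\ne0$, so the method with zero tolerances never stops. The values of $f$ at $a_j,b_j,c_j,a_{j+1}$ are $4\eta^2,\ \sigma_j,\ \eta^2/2,\ \eta^2/4$. Each step thus lowers $f$ by at least $\eta^2/4\ge\varepsilon_Lt_kw_k$, and every line search accepts its first trial $t_k\ge t_{\min}$ as a serious step.

Consequently, (A1)–(A3) hold, while $(\mu_k)$ is unbounded and $b_j\to\bar x$. In this run $\kappa_k\not\to0$, so the example concerns only the stationarity assertion.
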